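# Dual Realizability Implies Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual dynamic programming approximates a matrix of visit distributions, and so supplies candidate value functions for every reward at once. We prove that any approximator that can represent the values of one policy for all rewards generates a Bellman complete class, at a polynomial cost in the horizon. Near-optimal policies can then be learned from off-policy data with a sample size independent of the number of states. For linear bases we give a polynomial-time algorithm. We also show that the original dual max updates can oscillate forever, which answers a question of Wang, Lizotte, Bowling and Schuurmans.

## 1 Introduction

Guarantees for approximate dynamic programming (DP) and off-policy reinforcement learning usually assume *Bellman completeness*: the function class must contain the backup of each of its members [2, 3]. This asks for much more than *realizability*, under which the class need only contain the true values. Yet it cannot simply be dropped. Foster et al. [4] proved that learning from a batch of transitions can require $\Omega(|S|^{1/3})$ samples, even when the data cover every policy and a known pair of vectors contains the values of every policy. The principal known remedies assume a stronger form of coverage [5], a class containing density ratios relative to the data distribution [6, 7], or a class containing the transition model [3, 8].

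Wang et al. [1] hoped to obtain stable off-policy DP by approximating visit distributions in place of values. They relied on the boundedness of these distributions, and left open whether their max updates converge. In this paper we show that the updates need not converge (Theorem 1), but that the dual has a different and stronger advantage, because its approximator is not tied to one reward.

Our main result is that **representing one policy for all rewards implies Bellman completeness** (Theorems 2 and 3). The policy may be unknown and far from optimal, the approximator may be nonlinear, and its best parameters may change with the reward. The complete class we construct has a log covering number only $\tilde O((1-\gamma)^{-2})$ times that of the approximator. This gives off-policy guarantees in which ordinary approximation error replaces inherent Bellman error, with the optimal horizon factor on that error (Theorems 4 and 5). In contrast, by [4], representing all policies for one reward is not enough. For the linear bases of [1] and a known reference policy, we also obtain a polynomial-time algorithm (Theorem 7).

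The visit matrix is the successor representation [9], and it is known to determine the transition model. The closest results are the equivalence of linear successor feature models with linear one-step models [10], and conditions under which given values identify a model [11]. In our setting the values are not given, only lists of candidates for them, and the model itself may be impossible to learn.

## 2 Preliminaries

A Markov decision process (MDP) has finite sets of states $S$ and actions $A$. We write $x=(s,a)$ for a pair, $n=|S||A|$, and $e_x$ for a coordinate vector. The transition matrix $P$ is $n\times|S|$, the reward is $r\in\mathbb R^n$, and the discount is $\gamma\in[1/2,1)$. Put $L=1/(1-\gamma)$. A stationary policy is an $|S|\times n$ matrix $\Pi$ whose row $s$ is a distribution on the pairs $(s,a)$. A general policy is a sequence $\pi=(\Pi_0,\Pi_1,\dots)$.

The symbol $\|\cdot\|$ means the max-norm of a column vector, the 1-norm of a row vector, and the largest absolute row sum of a matrix. We write $\Delta_k$ for the probability simplex in $\mathbb R^k$, and $c$ for absolute constants.

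Values are normalized by $1-\gamma$. The return from a known start distribution $\nu$ is $J(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^tr(x_t)$, with optimum $J_*$. The optimal value $q_*$ is the fixed point of
$$\mathcal Mq=(1-\gamma)r+\gamma P\,\Pi^*[q],\qquad \Pi^*[q](s)=\max_a q(s,a).$$

For a distribution $z$ on pairs, let $\|q\|_z^2=\sum_xz(x)q(x)^2$. The *concentrability* $C_\pi$ is the least number such that, under $\pi$, every $x_t$ has distribution at most $C_\pi z$. Let $C=\sup_\pi C_\pi$. By Cauchy–Schwarz,
$$\mathbb E_\pi|\xi(x_t)|\le\sqrt{C_\pi}\,\|\xi\|_z\qquad\text{for every vector }\xi. \tag{1}$$

## 3 Dual Representations

The visit matrix of $\Pi$ is $H=(1-\gamma)(I-\gamma P\Pi)^{-1}$. It is stochastic, and $Hr$ is the value of $\Pi$ for the reward $r$. Its inverse satisfies
$$H^{-1}=L(I-\gamma P\Pi),\qquad \|H^{-1}\|\le(1+\gamma)L. \tag{2}$$

A primal approximator is one set of vectors. The dual approximator of [1] is a set of matrices $\Psi_w=\sum_iw_i\Psi_i$, where $\Psi_1,\dots,\Psi_k$ are stochastic and $w\in\Delta_k$. Its error is measured by a pseudo-norm such as $\|(H-\Psi_w)r\|$. The only feature of this construction that our main result needs is that it produces candidates for each reward.

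**Definition 1** *An* architecture *of size $N$ assigns to each $r\in\mathbb R^n$ a nonempty set $\mathcal F(r)$ of at most $N$ vectors. It* $\varepsilon$-represents *$P$ if there is a stationary policy whose visit matrix satisfies*
$$\min_{q\in\mathcal F(r)}\|q-Hr\|\le\varepsilon\|r\|\qquad\text{for all }r.$$

Unlike completeness, this property survives any enlargement of the sets. For a linear basis the corresponding condition is
$$\min_{w\in\Delta_k}\|(H-\Psi_w)r\|\le\varepsilon\|r\|\qquad\text{for all }r. \tag{3}$$
A net of $\Delta_k$ then gives an architecture of size $(3/\varepsilon)^k$ and error $2\varepsilon$. Lipschitz nonlinear parameterizations can be discretized in the same way.

The definition does not confine $P$ to a small class of models. For example, suppose the columns of $P$ lie in a known $k$-dimensional space [12]. Then so does $Hr-(1-\gamma)r$, and size $(3/\varepsilon)^k$ again suffices, although $P$ has of order $k|S|$ free parameters.

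Approximators of optimal values are also covered.

**Lemma 1** *Suppose that, for every $r$, $\mathcal F(r)$ contains a vector within $\varepsilon\|r\|$ of the optimal value for $r$. Then an architecture of the same size, constructed from $\mathcal F$, $(3L\varepsilon)$-represents $P$.*

*Proof:* Fix a deterministic policy with visit matrix $H$, and let $u$ be the indicator of the pairs it does not choose. Set $r'=r-2L\|r\|u$. Since $Hu=(1-\gamma)u$, we have $Hr'=Hr-2\|r\|u$. The policy is greedy for this vector, so $Hr'$ is the optimal value for $r'$. As $\|r'\|\le3L\|r\|$, the sets $\mathcal F(r')+2\|r\|u$ suffice. ∎

## 4 Max-policy convergence

We first settle the question left open in [1]. At the current weights $w$, both dual max updates use the objective
$$w'\mapsto\|\Psi_{w'}r-\mathcal M(\Psi_wr)\|_z^2. \tag{4}$$
The update $\mathcal{PM}$ minimizes (4) over $\Delta_k$. The update $\mathcal{GM}$ takes one gradient step from $w'=w$, and we enforce its constraints by Euclidean projection. Like the nonlinear counterexample in [13], our example uses a rotation on three states.

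**Theorem 1** *There is an MDP with $\gamma=0.9$, and a basis of three matrices whose average is the optimal visit matrix, with the following property. For uniform $z$ and any starting weights other than $(\frac13,\frac13,\frac13)$, neither $\mathcal{PM}$ nor $\mathcal{GM}$ with any constant step size converges.*

*Proof:* Let $S=\mathbb Z_3$ and $A=\{0,\dots,8\}$. Action $0$ moves $s$ to $s+1$, with reward $1$ if $s=0$ and $0$ otherwise. The other actions stay in place, with reward $-1$. Always choosing $0$ is optimal, with an action gap of at least $0.1$. Every row of its visit matrix $H_*$ puts mass at least $(1-\gamma)\gamma^3/(1-\gamma^3)>0.1$ on each pair $(s,0)$.

Let $\omega=e^{2\pi i/3}$, $\varphi(s,0)=\omega^s$, and $\varphi(s,a)=0.45\,\omega^s$ for $a\ne0$. Define stochastic matrices
$$\Psi_j=H_*+0.1\operatorname{Re}(\omega^j\bar\varphi)\,(e_{(0,0)}-e_{(1,0)})^\top,\qquad j=1,2,3.$$
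The map $w\mapsto\zeta=\sum_jw_j\omega^j$ is a similarity onto an equilateral triangle with circumradius $1$ and inradius $1/2$. We have $\Psi_wr=q_*+0.1\operatorname{Re}(\zeta\bar\varphi)$. Action gaps change by at most $0.055$, so action $0$ remains greedy. Using $\sum_s(\operatorname{Re}(y\omega^{-s}))^2=\frac32|y|^2$, the objective (4) is proportional to
$$|\zeta'-0.9\bar\omega\zeta|^2+8|0.45\zeta'-0.9\zeta|^2=2.62\,|\zeta'-(1+\lambda)\zeta|^2+\text{const},$$
where $\lambda=(0.17-0.45\sqrt3\,i)/2.62$. Both updates therefore project $(1+\alpha\lambda)\zeta$ onto the triangle, for some $\alpha>0$. Note that $0<\operatorname{Re}\lambda<|\lambda|/2$.

By continuity, any limit is a fixed point. A fixed point $\zeta$ maximizes the inner product with $\lambda\zeta$ over the triangle, so $|\zeta|^2\operatorname{Re}\lambda\ge|\lambda\zeta|/2$. Since $|\zeta|\le1$, this forces $\zeta=0$. But $|1+\alpha\lambda|>1$ gives $|\zeta_{t+1}|\ge\min(|\zeta_t|,1/2)$, so a nonzero orbit stays away from $0$. ∎

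## 5 DP with function approximation

Throughout this section, fix an architecture of size $N$ and an accuracy $0<\varepsilon\le1/(16L^2)$, and set
$$T=\lceil4L\ln(1/\varepsilon)\rceil,\qquad h=\lceil L\ln(1/\varepsilon)\rceil.$$

In the primal, realizability says nothing about the backup of an incorrect candidate. In the dual, the candidate can be reused as a reward. By (2), a backup amounts to applying $H^{-1}$, and we will do this with a few multiplications by $H$. Each multiplication has only $N$ candidate answers, which bounds the number of possible backups.

### 5.1 Inverse Operator

We use Richardson iteration followed by one round of iterative refinement (see [14]). The difficulty is that $I-H$ can have norm close to $2$, so errors might grow exponentially. A standard Parseval estimate rules this out.

**Lemma 2** *Every visit matrix satisfies $\|(I-H)^t\|\le\sqrt L\,\gamma^{t/2}$.*

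*Proof:* Put $\beta=\sqrt\gamma$ and $\psi(y)=(\beta-y)/(1-\beta y)$. Then $I-H=\beta\,\psi(\beta P\Pi)$. Since $|\psi|=1$ on the unit circle, the Taylor coefficients $a_j$ of $\psi^t$ satisfy $\sum_ja_j^2=1$. Hence $\|\psi(\beta P\Pi)^t\|\le\sum_j|a_j|\beta^j\le\sqrt L$. ∎

For a vector $u$, let $\mathcal S(u)$ be the set of all sums $u_0+\dots+u_{T-1}$ with
$$u_0=u,\qquad u_{t+1}\in u_t-\mathcal F(u_t).$$
It has at most $N^{T-1}$ members and does not depend on $P$.

**Lemma 3** *If $H$ is as in Definition 1, some $g\in\mathcal S(u)$ satisfies $\|Hg-u\|\le8L^{3/2}\varepsilon\|u\|$.*

*Proof:* Choose the best member of $\mathcal F(u_t)$ for each $t<T$. Then $u_{t+1}=(I-H)u_t+\xi_t$ with $\|\xi_t\|\le\varepsilon\|u_t\|$. With $\rho=\gamma^{1/4}$, Lemma 2 gives
$$\|u_t\|\le\sqrt L\Big(\rho^{2t}\|u\|+\varepsilon\sum_{j<t}\rho^{2(t-1-j)}\|u_j\|\Big).$$
Let $\sigma=\sum_{t=0}^T\rho^{-t}\|u_t\|$. Multiply by $\rho^{-t}$ and sum, using $1/(1-\rho)\le4L$ and $1/\rho\le2$:
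$$\sigma\le4L^{3/2}(\|u\|+2\varepsilon\sigma)\le4L^{3/2}\|u\|+\sigma/2.$$
Thus $\sigma\le8L^{3/2}\|u\|$. For $g=\sum_{t<T}u_t$, telescoping gives $Hg-u=\sum_{t<T}\xi_t-u_T$. Since $\rho^T\le\varepsilon$, this has norm at most $\varepsilon\sigma$. ∎

### 5.2 Completeness

**Theorem 2** *For each $v\in[-1,1]^S$, one can construct from the architecture a set $\mathcal B(v)\subset[-1,1]^n$ of at most $N^{2T}$ vectors such that every $\varepsilon$-represented $P$ satisfies*
$$\min_{g\in\mathcal B(v)}\|g-Pv\|\le26L\varepsilon.$$

*Proof:* Let $f(s,a)=v(s)$ and $u=(1-\gamma)f$. Let $\mathcal B(v)$ consist of the vectors $(f-g_1-g_2)/\gamma$, clipped to $[-1,1]$, where
$$g_1\in\mathcal S(u),\qquad q\in\mathcal F(g_1),\qquad g_2\in\mathcal S(u-q).$$

Fix $P$, and let $\Pi,H$ be as in Definition 1. Whatever $\Pi$ is, $\Pi f=v$. Hence $g_*=H^{-1}u=f-\gamma Pv$, and $\|g_*\|\le2$.

By Lemma 3, choose $g_1$ with $\|Hg_1-u\|\le8\sqrt L\varepsilon$. By (2), $\|g_1\|\le2+16L^{3/2}\varepsilon\le3$. We can therefore choose $q$ within $3\varepsilon$ of $Hg_1$, and then $\|u-q\|\le11\sqrt L\varepsilon$. By Lemma 3 again, choose $g_2$ with
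$$\|Hg_2-(u-q)\|\le88L^2\varepsilon^2\le5.5\,\varepsilon.$$
It follows that $\|H(g_1+g_2-g_*)\|\le8.5\,\varepsilon$. By (2) and $(1+\gamma)/\gamma\le3$, the vector $(f-g_1-g_2)/\gamma$ is within $26L\varepsilon$ of $Pv$. Clipping cannot increase this distance. ∎

Now suppose the task reward lies in a known finite set $\mathcal R\subset[-1,1]^n$. Define
$$\mathcal B_{\mathcal R}(v)=\{(1-\gamma)r'+\gamma g:\ r'\in\mathcal R,\ g\in\mathcal B(v)\},\qquad M=|\mathcal R|N^{2T}.$$
Consider sequences $q_0=0,q_1,\dots,q_h$ with $q_j\in\mathcal B_{\mathcal R}(v_{j-1})$. We call such a sequence a *max-sequence* if $v_j=\Pi^*[q_j]$, and a *$\pi$-sequence* if $v_j=\Pi_{h-j}q_j$. There are at most $M^h$ of each kind.

A small class of models yields a complete class by repeated backups [3, 8]. Theorem 2 makes the same construction work however large the set of represented models is.

**Theorem 3** *There is a single class $\mathcal Q$ such that $q_*\in\mathcal Q$ and $\mathcal M\mathcal Q\subseteq\mathcal Q$ in every MDP with $\varepsilon$-represented transitions and reward in $\mathcal R$. It is covered by $M^h$ max-norm balls of radius $27L^2\varepsilon$, and*
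$$\ln M^h\le c\,L^2\ln^2(1/\varepsilon)\,\ln(N|\mathcal R|).$$

*Proof:* Let $\mathcal Q$ consist of all vectors $\mathcal M_h\cdots\mathcal M_1q$, where $\|q\|\le1$ and each $\mathcal M_j$ is the max operator of some such MDP. It contains $q_*=\mathcal M^hq_*$. It is closed under a further operator because $\|\mathcal M_1q\|\le1$.

Given a member of $\mathcal Q$, Theorem 2 provides a max-sequence with $\|q_j-\mathcal M_jq_{j-1}\|\le26L\varepsilon$ for all $j$. Each $\mathcal M_j$ is a $\gamma$-contraction, so $q_h$ is within $\gamma^h+26L^2\varepsilon\le27L^2\varepsilon$ of that member. ∎

Conversely, a nonempty complete class has $q_*$ in its closure, so small complete classes for all rewards give the hypothesis of Lemma 1. Thus, when required for every reward, realizability and completeness are equivalent up to logarithms and polynomial factors of the horizon.

### 5.3 Projection Operator

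Suppose we observe $m$ independent triples $(x,r(x),s')$ with $x\sim z$ and $s'\sim P(x,:)$, where $z$ is unknown. Let $\ell(q,v)$ be the sample mean of
$$\big(q(x)-(1-\gamma)r(x)-\gamma v(s')\big)^2.$$
*Projected max iteration* builds a max-sequence by choosing $q_j$ to minimize $\ell(\cdot,v_{j-1})$ over $\mathcal B_{\mathcal R}(v_{j-1})$. Following [15], it returns a nonstationary policy, which is greedy for $q_{h-t}$ at each time $t<h$. Part (b) below uses the pessimistic selection rule of [16].

**Theorem 4** *Let $P$ be $\varepsilon$-represented and $r\in\mathcal R$. Let $\mathcal U$ be a nonempty finite set of policies, let $0<\delta\le1/2$, and put*
$$\mathcal E=L^2\left(\varepsilon+\ln(1/\varepsilon)\sqrt{\frac{\ln(N|\mathcal R||\mathcal U|/\delta)}{m}}\right).$$
*With probability at least $1-\delta$, both of the following hold.*

*(a) Projected max iteration returns $\hat\pi$ with $J_*-J(\hat\pi)\le c\sqrt C\,\mathcal E$. Here one may take $|\mathcal U|=1$.*

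*(b) A pessimistic rule returns $\tilde\pi$ with $J(\pi)-J(\tilde\pi)\le c\sqrt{C_\pi}\,\mathcal E$ for every $\pi\in\mathcal U$.*

*Proof:* Write $q^v=(1-\gamma)r+\gamma Pv$. At most $2|\mathcal U|hM^h$ pairs $(q,v)=(q_j,v_{j-1})$ occur in max-sequences and in $\pi$-sequences with $\pi\in\mathcal U$. For each pair, the excess squared loss of $q$ over $q^v$ on one sample lies in $[-4,4]$. Its mean is $\|q-q^v\|_z^2$, and its second moment is at most $16$ times its mean. By Bernstein's inequality and a union bound, with probability $1-\delta$ all these pairs satisfy
$$\tfrac12\|q-q^v\|_z^2-\alpha\ \le\ \ell(q,v)-\ell(q^v,v)\ \le\ \tfrac32\|q-q^v\|_z^2+\alpha, \tag{5}$$
where $\alpha=22\ln(4|\mathcal U|hM^h/\delta)/m$. Put $\eta^2=(26L\varepsilon)^2+\alpha$, so that $L\eta\le c\,\mathcal E$.

For a sequence, let $\xi_j=q_j-q^{v_{j-1}}$. Call it *accurate* if $\|\xi_j\|\le26L\varepsilon$ for all $j$. Call it *fitted* if each $q_j$ minimizes $\ell(\cdot,v_{j-1})$ over $\mathcal B_{\mathcal R}(v_{j-1})$ to within $2\eta^2$. By Theorem 2, an accurate choice is available at every step. By (5), accurate sequences are fitted, and fitted sequences satisfy $\|\xi_j\|_z^2\le8\eta^2$.

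Unrolling a $\pi$-sequence gives
$$\nu^\top v_h=\sum_{t<h}\gamma^t\,\mathbb E_\pi\big[(1-\gamma)r(x_t)+\xi_{h-t}(x_t)\big]. \tag{6}$$
The reward terms sum to within $\gamma^h\le\varepsilon$ of $J(\pi)$.

For a max-sequence, (6) holds with equality for its greedy policy and with $\ge$ for every policy. The sequence built in (a) is fitted. Comparing $\hat\pi$ with an optimal policy and using (1) gives $J_*-J(\hat\pi)\le2\varepsilon+6L\sqrt C\eta$.

For (b), let $\tilde J(\pi)$ be the least $\nu^\top v_h$ over fitted $\pi$-sequences, and let $\tilde\pi$ maximize $\tilde J$ over $\mathcal U$. Applying (6) to the minimizing sequence and to an accurate one gives
$$J(\pi)-\varepsilon-3L\sqrt{C_\pi}\,\eta\ \le\ \tilde J(\pi)\ \le\ J(\pi)+27L^2\varepsilon.$$
Use the left inequality for $\pi$ and the right one for $\tilde\pi$. ∎

The factor $L^2$ on the approximation error cannot be improved.

**Theorem 5** *For every $m$ there is a family of MDPs, with known reward and $C\le9$, all $\varepsilon$-represented by one architecture of size $1$, such that every algorithm using $m$ samples has expected loss $J_*-J(\hat\pi)$ at least $L^2\varepsilon/20$ on some member.*

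*Proof:* The states are a goal, a sink, and $2m$ contexts, with $\nu$ uniform on the contexts. The reward is $1$ at the goal and $0$ elsewhere. An action *quit* always leads to the sink. Actions $0$ and $1$ stay in place, except that in context $s$ an unknown action $a_s\in\{0,1\}$ reaches the goal with probability $\lambda=L\varepsilon/2$. Let $z$ give mass $1/3$ each to the goal, the sink and the set of contexts, spread uniformly. Then $C\le9$.

The visit matrix of always quitting is within $2\gamma(1-\gamma)\lambda\le\varepsilon$ of the known matrix $H_0$ obtained with $\lambda=0$. So $\mathcal F(r)=\{H_0r\}$ represents the family.

Let $\kappa=\gamma\lambda L\in[L^2\varepsilon/4,\,1/32]$. The optimal return from a context is $\kappa/(1+\kappa)\ge32\kappa/33$. Draw the $a_s$ independently and uniformly. At least half of the contexts are absent from the data. From such a context, averaging over $a_s$, the returned policy enters the goal with probability at most $\lambda/2$ at each step. Its return there is thus at most $\kappa/2$. The expected loss is at least $\frac12(\frac{32}{33}-\frac12)\kappa\ge L^2\varepsilon/20$. ∎

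## 6 Linear bases in polynomial time

The algorithms of Section 5 search large sets. We now assume (3), with $0<\varepsilon\le1$ and a known policy $\Pi$, and give an algorithm using a number of arithmetic operations polynomial in $n$, $k$, $m$ and $\ln(1/\varepsilon)$. Its sample complexity is still independent of $n$.

### 6.1 One weight vector for all rewards

The weights in (3) depend on $r$. We first enlarge the basis so that they do not. The exact algebraic phenomenon goes back to Flanders [17] and Larson [18]. We need a version that is constructive, tolerates error, and has constants independent of $n$. Write $\Gamma(r)=[\Psi_1r,\dots,\Psi_kr]$, and measure distances in the max-norm.

**Lemma 4** *One can find in polynomial time a vector $r_0$ with $\|r_0\|\le1$ such that, for $U=\mathrm{col\_span}\,\Gamma(r_0)$, all $\|r\|\le1$ and all $u\in\mathbb R^k$,*
$$\operatorname{dist}(\Gamma(r)u,\,U)\le12k^3\big(\|\Gamma(r_0)u\|+\varepsilon\|u\|\big).$$

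*Proof:* Append the rows of $\varepsilon I_k$ to $\Gamma$. We maintain $r_0$ and a choice of $k$ rows, which form a square matrix $G(r_0)$ of volume $V=|\det G(r_0)|$. Start with $r_0=0$ and the appended rows, so $V=\varepsilon^k$. Always $V\le k!$.

Let $\Lambda=\Gamma G^{-1}$, and let a prime denote the derivative at $t=0$ along $r_0+t(r-r_0)$. We stop when both of the following hold.

(i) All entries of $\Lambda(r_0)$ have magnitude at most $2$.

(ii) For all $\|r\|\le1$, all entries of $\Lambda'$ have magnitude at most $12k^2$.

Condition (ii) can be checked because each entry is affine in $r$. By Cramer's rule, an entry of $\Lambda$ is a ratio $D_1/D_0$, where $D_0=\det G$ and $D_1$ is this determinant with one row exchanged. If (i) fails, the exchange doubles the volume.

Suppose (i) holds and (ii) fails for some entry and some $r$. Along the segment, $D_0$ and $D_1$ are polynomials of degree at most $k$. Markov's inequality for such polynomials states that $\max_{[0,1]}|D'|\le2k^2\max_{[0,1]}|D|$. If both were bounded by $2V$, we would have $|(D_1/D_0)'|\le4k^2+8k^2$, a contradiction. So one of them exceeds $2V$ in magnitude. By the same inequality, it exceeds $1.5V$ on a grid of spacing $1/(4k^2)$. We move to that point and those rows. The process therefore stops after $O(k\ln(2k/\varepsilon))$ moves.

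Finally, differentiating $\Gamma=\Lambda G$ gives
$$\Gamma(r)u=\Lambda'Gu+\Lambda G'u+\Gamma(r_0)u.$$
The last two terms lie in $U$. The first has norm at most $12k^3\|Gu\|$, and $\|Gu\|\le\|\Gamma(r_0)u\|+\varepsilon\|u\|$. ∎

**Theorem 6** *From the basis and $\varepsilon$ one can compute in polynomial time $d\le2k^2$ matrices $B_1,\dots,B_d$, each of norm at most $b=6k^2$, such that every stochastic $H$ satisfying (3) is within $\varepsilon'=227k^4\sqrt\varepsilon$ of their convex hull.*

*Proof:* Take $r_0$ and $U$ from Lemma 4, and let $w$ attain (3) for $r_0$. Given $\|r\|\le1$, let $w'$ attain (3) for $r_0+\sqrt\varepsilon\,r$, and put $u=w'-w$. Subtracting the two approximations gives
$$\big\|\sqrt\varepsilon\,(H-\Psi_{w'})r-\Gamma(r_0)u\big\|\le3\varepsilon.$$
Hence $(H-\Psi_{w'})r$ is within $3\sqrt\varepsilon$ of $U$, and $\|\Gamma(r_0)u\|\le5\sqrt\varepsilon$. Since $(H-\Psi_w)r=(H-\Psi_{w'})r+\Gamma(r)u$, Lemma 4 gives
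$$\operatorname{dist}((H-\Psi_w)r,\,U)\le75k^3\sqrt\varepsilon.$$

Let $k'=\dim U$. A 2-approximate barycentric spanner [19], computable in polynomial time, provides pairs $x_1,\dots,x_{k'}$ and vectors $\lambda_l\in U$ with $\|\lambda_l\|\le2$ such that $\Theta=\sum_l\lambda_le_{x_l}^\top$ fixes $U$ pointwise. Since $\|I-\Theta\|\le3k$,
$$\|(I-\Theta)(H-\Psi_w)\|\le225k^4\sqrt\varepsilon.$$

It remains to describe the rows $x_l$ of $H$. By the minimax theorem and (3),
$$\min_{w'}\|e_{x_l}^\top(H-\Psi_{w'})\|=\max_{\|r\|\le1}\min_{w'}e_{x_l}^\top(H-\Psi_{w'})r\le\varepsilon.$$
Let $w^l$ attain this minimum. Then $H$ is within $225k^4\sqrt\varepsilon+2k\varepsilon\le\varepsilon'$ of
$$(I-\Theta)\Psi_w+\sum_l\lambda_le_{x_l}^\top\Psi_{w^l}.$$
This is a convex combination of the $k(k'+1)$ matrices $(k'+1)(I-\Theta)\Psi_i$ and $(k'+1)\lambda_le_{x_l}^\top\Psi_i$. ∎

### 6.2 Forecast Operator

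In the primal, minimizing the Bellman residual calls for two independent successors of each pair [20]. In the dual we can predict the successor distribution instead. Fitting the weights by likelihood would be a nonconvex problem, since $P$ depends on them through a matrix inverse. We avoid it by keeping the forecast errors nearly uncorrelated with $d^2$ tests built from the forecast's own Bellman residuals. This is a form of defensive forecasting [21], with a no-regret loop in place of a fixed point as in [22].

Fix a pair $x$, and let the row vector $p$ be a distribution on $S$. With entrywise absolute values, define
$$R_i(p)=e_x^\top B_i-(1-\gamma)e_x^\top-\gamma p\Pi B_i,$$
$$\mu(p)=\sum_i\big(e_x^\top|B_i|+(1-\gamma)e_x^\top+\gamma p\Pi|B_i|\big).$$
Let $g_j(p)$ be the column vector of entrywise ratios $R_j(p)/\mu(p)$, with $0/0=0$. Then $\|g_j\|\le1$ and $\|\mu\|\le2db$. Let $F_x(p)$ be the $|S|\times d^2$ matrix whose column $(i,j)$ is $\gamma\Pi B_ig_j(p)$. Its entries have magnitude at most $b$.

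Start with $\Sigma_0=I$ and $u_0=0$ in dimension $d^2$. On receiving the pair $x_t$:

1. Set $\theta_t=\Sigma_{t-1}^{-1}u_{t-1}$, $\beta=1+b\|\theta_t\|_1$ and $\tau=\lceil2t^2\beta^2\ln(2|S|)\rceil$.
2. From uniform $p_1$, iterate $p_{l+1}(s)\propto p_l(s)\exp\big([F_{x_t}(p_l)\theta_t](s)/(t\beta^2)\big)$. Forecast $\hat p_t=\frac1\tau\sum_{l=1}^\tau p_l$.
3. Observe the successor $s'_t$ and set
$$y_t^\top=\frac1\tau\sum_{l=1}^\tau(e_{s'_t}^\top-p_l)F_{x_t}(p_l),\qquad u_t=u_{t-1}+y_t,\qquad\Sigma_t=\Sigma_{t-1}+y_ty_t^\top.$$

**Theorem 7** *Assume (3). Let the pairs $x_t$ be chosen in any way, possibly adaptively, and let $s'_t\sim P(x_t,:)$ given the past. The algorithm runs in polynomial time, and*
$$\mathbb E\sum_{t=1}^m\|\hat p_t-P(x_t,:)\|^2\le c\,L^2k^8\big(\ln(2km)+m\sqrt\varepsilon\big).$$

*Proof:* The bound is trivial if $\varepsilon'>1$, so assume $\varepsilon'\le1$.

*The tests stay small.* Exponential weights with rate $\eta$ and gains in $[-\beta,\beta]$ has average regret at most $\ln|S|/(\eta\tau)+\eta\beta^2/2$ over $\tau$ rounds [23]. Hence $\theta_t^\top y_t\le1/t$, whatever $s'_t$ is. Put $V_t=u_t^\top\Sigma_t^{-1}u_t$. By the Sherman–Morrison formula,
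$$V_t\le V_{t-1}+\frac{2\theta_t^\top y_t}{1+y_t^\top\Sigma_{t-1}^{-1}y_t}+y_t^\top\Sigma_t^{-1}y_t\le V_{t-1}+\frac2t+\ln\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$
The entries of $y_t$ have magnitude at most $2b$, so $V_t\le D:=3d^2\ln(1+4b^2m)$ for all $t\le m$. In particular $\|\theta_t\|_2^2\le D$, which bounds the running time.

By Theorem 6, fix $w\in\Delta_d$ with $\|H-B_w\|\le\varepsilon'$, where $B_w=\sum_iw_iB_i$. Put $Y_t=(w\otimes w)^\top y_t$. Cauchy–Schwarz gives
$$\sum_tY_t\le\sqrt{D\Big(1+\sum_tY_t^2\Big)}. \tag{7}$$

*A wrong forecast fails a test.* Fix $x=x_t$ and one inner iterate $p$. Write
$$p_*=P(x,:),\qquad R=\sum_iw_iR_i(p),\qquad g=\sum_jw_jg_j(p),\qquad\chi=Rg=\mu(p)g^2,$$
where $g^2$ is entrywise. The variable $Y_t$ is the average over inner iterates of $Z=\gamma(e_{s'_t}^\top-p)\Pi B_wg$. The Bellman equation $e_x^\top H=(1-\gamma)e_x^\top+\gamma p_*\Pi H$ implies
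$$\|R-\gamma(p_*-p)\Pi B_w\|\le2\varepsilon',\qquad\|R-\gamma(p_*-p)\Pi H\|\le2\varepsilon'. \tag{8}$$
Conditionally on the past and $x_t$, the first inequality gives $\mathbb EZ\ge\chi-2\varepsilon'$.

The Bellman equation also gives $\gamma p_*\Pi H\le e_x^\top H$ entrywise. Using this, $\|B_w\|\le2$, and Cauchy–Schwarz,
$$\mathbb EZ^2\le4\gamma(p_*+p)\Pi|B_w|g^2\le4\big(e_x^\top|B_w|+\gamma p\Pi|B_w|\big)g^2+8\varepsilon'\le4\chi+8\varepsilon'.$$

*Combining the bounds.* Let $X$ be the expected sum over $t$ of the inner average of $\chi$. Taking expectations in (7) and using Jensen's inequality,
$$X-2\varepsilon'm\le\sqrt{D(1+4X+8\varepsilon'm)}\le2D+\tfrac18(1+4X+8\varepsilon'm).$$
Thus $X\le5D+6\varepsilon'm$.

Cauchy–Schwarz gives $\|R\|^2\le\|\mu\|\chi\le2db\chi$. By (2) and the second inequality in (8),
$$\|p_*-p\|=\|(p_*-p)\Pi\|\le3L(\|R\|+2\varepsilon').$$
By convexity, the total expected squared error of the forecasts is at most $18L^2(2dbX+4\varepsilon'^2m)$. Substituting the values of $d$, $b$ and $\varepsilon'$ completes the proof. ∎

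No coverage was assumed in Theorem 7. With coverage, it yields control for every reward at once.

**Corollary 1** *Assume (3). From $m$ independent transitions with $x\sim z$, one can compute in polynomial time a model $\bar P$ whose optimal policies $\hat\pi_r$ satisfy*
$$\mathbb E\sup_{\|r\|\le1}\big(J_*-J(\hat\pi_r)\big)\le c\sqrt C\,L^2k^4\left(\sqrt{\frac{\ln(2km)}m}+\varepsilon^{1/4}\right).$$

*Proof:* Let $\bar P(x,:)$ be the average over $t$ of the forecast that round $t$ would make for $x$. Put $\xi(x)=\|\bar P(x,:)-P(x,:)\|$. By independence and convexity, $m\,\mathbb E\|\xi\|_z^2$ is at most the bound in Theorem 7.

Let a stationary policy have state values $\bar v$ under $\bar P$, so that $\|\bar v\|\le1$. Its returns in the two models differ by $\sum_t\gamma^{t+1}\mathbb E_\pi[(P-\bar P)\bar v](x_t)$. By (1), this has magnitude at most $L\sqrt C\|\xi\|_z$. Apply this to $\hat\pi_r$ and to an optimal policy. ∎

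## 7 Conclusion

Boundedness does not make the dual max updates converge. The advantage of a dual approximator is that it applies to every reward, including rewards formed from its own outputs. We showed that accuracy for all rewards, under any one policy, yields a Bellman complete class and removes the known barrier to off-policy learning from realizability.

For general architectures our result is statistical, and we have proved sharpness only for the horizon factor on the approximation error. The polynomial-time algorithm needs a linear basis and a known reference policy, and it has a weaker dependence on $\varepsilon$. We do not know whether these restrictions can be removed.

## References

[1] T. Wang, D. Lizotte, M. Bowling, and D. Schuurmans. Stable dual dynamic programming. In *NIPS 20*, 2007.

[2] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 9:815–857, 2008.

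[3] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

[4] D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*, 2022.

[5] T. Xie and N. Jiang. Batch value-function approximation with only realizability. In *ICML*, 2021.

[6] W. Zhan, B. Huang, A. Huang, N. Jiang, and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. In *COLT*, 2022.

[7] L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.

[8] N. Jiang and T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.

[9] P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 5(4):613–624, 1993.

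[10] L. Lehnert and M. Littman. Successor features combine elements of model-free and model-based reinforcement learning. *JMLR*, 21, 2020.

[11] A. Letcher, M. Fellows, A. Goldie, J. Richens, J. Foerster, and O. Richardson. Inverting the Bellman equation: From Q-values to world models. arXiv:2606.21173, 2026.

[12] C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. In *COLT*, 2020.

[13] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42(5):674–690, 1997.

[14] N. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

[15] B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. In *NIPS 25*, 2012.

[16] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. In *NeurIPS*, 2021.

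[17] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37:10–16, 1962.

[18] D. Larson. Reflexivity, algebraic reflexivity and linear interpolation. *Amer. J. Math.*, 110:283–299, 1988.

[19] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 74(1):97–114, 2008.

[20] L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

[21] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

[22] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. In *ICML*, 2025.

[23] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
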